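# When is a long horizon long enough? Rolling-horizon scheduling of coupled energy storage systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy storage is scheduled with a rolling horizon, on the premise that a long planning horizon gives nearly optimal operation. We determine for which systems this premise holds, assuming nonnegative bounded prices and no terminal condition. It holds for any number of storage units on a radial or transport network with deterministic data, and for one unit on any network under uncertainty. In these cases, the losses of all planning horizons add up to at most the total cost of emptying the storage units at each decision time. A planning horizon of $T$ periods therefore loses at most about $K/T$ per period, where $K$ is the value of the full units at the price cap. The bounds are tight and need no discounting, stationarity or strict concavity. The premise fails in the remaining cases. On every DC network with a cycle, and on a single bus under uncertainty, two units can incur a loss that no planning horizon removes. Fixing the final state of energy can have the same effect on a single price-taking unit.

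## 1. Introduction

Energy storage links each operating decision to an indefinite future. Operators and production cost models handle this by optimizing over a *planning horizon* of $T$ periods, implementing a *decision horizon* of $H$ periods, and repeating. The choice of $T$ is a recognized difficulty in storage modeling [1].

One approach is to look for a *forecast horizon*, beyond which data cannot affect the implemented decisions. Cruise et al. [2] construct such horizons for one storage unit. Prat et al. [3] propose a test based on two extreme terminal conditions and show that a forecast horizon may not exist. They also bound the cost of one decision made with too short a horizon, assuming that all later decisions are optimal. The accumulation of errors, the effect of uncertainty and the choice of terminal conditions are left open there. Their extension to several units decomposes the problem at given prices, whereas prices in a coupled system change with the horizon. Later studies examine these questions numerically [4–6], and Ofoe et al. [4] ask for provable guarantees of near-optimal operation.

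General results on rolling horizons do not provide such guarantees. They rely on discounting or ergodicity [7], on turnpike properties [8], or on strongly convex costs [9]. A storage problem with piecewise linear costs and arbitrary data need have none of these. Without such assumptions, a rolling horizon can remain suboptimal for arbitrarily large $T$ [10], and known remedies change the method [10–12].

The closest result is due to Lin et al. [12], for server provisioning with switching costs. They prove a competitive ratio of $1+O(1/T)$ for homogeneous servers, where the state is one-dimensional, and show that a longer horizon need not help with heterogeneous servers. This might suggest that no guarantee exists for a heterogeneous storage fleet.

We show that the answer depends on the network and on uncertainty. Table 1 gives the resulting classification, which is the main contribution of this paper. In the favorable cases, the guarantee holds for any number of units with different capacities, ratings, efficiencies and leakage. We also prove that, on each data set, the losses are summable over the planning horizons. To the best of our knowledge, this second property is new even for one unit.

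**Table 1.** Order of the worst-case loss per period for long planning horizons.

| | One unit | Two or more units |
|---|---|---|
| Deterministic data, radial network | $1/T$ | $1/T$ |
| Deterministic data, DC network with a cycle | $1/T$ | $1/H$, for all large $T$ |
| Stochastic data, any network | $1/T$ | $1/H$, for all large $T$ |

The proofs build on three earlier ideas: monotonicity in the horizon for single-item production planning [13], substitution in network flows [14], and proportional tracing of power flows [15].

Section 2 defines the problem, Sect. 3 states the results, Sect. 4 discusses their use, and Sect. 5 concludes. The proofs are in the appendices.

## 2. Problem set-up and definitions

### 2.1 Model and assumptions

The network is a connected graph with at most one line between any two buses. Line $l$ runs from bus $n^-(l)$ to bus $n^+(l)$. It has reactance $X_l>0$ and limit $0<\overline F_l<\infty$. The set of storage units at bus $n$ is $\mathcal I_n$. Periods have unit length. The problem over periods $a+1,\dots,b$ is

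$$\max\ \sum_{t=a+1}^{b} r_t,\qquad r_t=\sum_n u_{n,t}(q_{n,t}), \tag{1a}$$

subject to

$$s_{i,t}=\rho_i s_{i,t-1}+\eta_i^{\mathrm C}p_{i,t}^{\mathrm C}-p_{i,t}^{\mathrm D}/\eta_i^{\mathrm D}, \tag{1b}$$

$$q_{n,t}=\sum_{i\in\mathcal I_n}\big(p_{i,t}^{\mathrm D}-p_{i,t}^{\mathrm C}\big)+\sum_{l:\,n^+(l)=n}f_{l,t}-\sum_{l:\,n^-(l)=n}f_{l,t}, \tag{1c}$$

$$0\le s_{i,t}\le\overline S_i,\quad 0\le p_{i,t}^{\mathrm C}\le\overline P_i^{\mathrm C},\quad 0\le p_{i,t}^{\mathrm D}\le\overline P_i^{\mathrm D},\quad |f_{l,t}|\le\overline F_l, \tag{1d}$$

$$f_{l,t}=\big(\phi_{n^-(l),t}-\phi_{n^+(l),t}\big)/X_l. \tag{1e}$$

Here $s$ is the state of energy, $p^{\mathrm C}$ and $p^{\mathrm D}$ are charge and discharge, $f$ is the line flow and $\phi$ is the voltage angle. The leakage factors $\rho_i$ and efficiencies $\eta_i^{\mathrm C},\eta_i^{\mathrm D}$ lie in $(0,1]$.

The function $u_{n,t}:\mathbb R\to\mathbb R$ is the reward for delivering net energy $q_{n,t}$ to the loads, generators or market at bus $n$. We assume that it is concave with slopes in $[0,\overline C]$. Thus surplus energy can be curtailed for free and shortages cost at most the price cap. These functions are the *data*, and they may vary arbitrarily in time. A price-taker has $u_t(q)=C_tq$.

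Forbidding simultaneous charge and discharge does not change the optimal value. Indeed, reducing $p^{\mathrm C}$ by $\epsilon$ and $p^{\mathrm D}$ by $\eta^{\mathrm C}\eta^{\mathrm D}\epsilon$ preserves the state and does not decrease $q$.

The network is *radial* if it has no cycle, in which case (1e) does not restrict the flows. A *transport network* is an arbitrary graph on which (1e) is omitted, as in many zonal market models.

Data are *deterministic* or *stochastic*. Stochastic data follow a known scenario tree, with finitely many branches of positive probability at each node. Decisions in period $t$ may use the information available at $t$, which includes $u_{n,t}$. We write $\mathbb E_t$ for the corresponding conditional expectation, and the objective becomes $\mathbb E_a\sum_t r_t$.

Let $V_a^b(s)$ be the optimal value of (1) from state $s$ at the end of period $a$, with $V_b^b=0$. We also set

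$$K=\overline C\sum_i\eta_i^{\mathrm D}\,\overline S_i .$$

### 2.2 Definition of the different losses

Fix $H\le T$ and an initial state $S^{\mathrm{init}}$. At each time $t_k=kH$, the rolling-horizon method computes an optimal plan for the next $T$ periods and follows it for $H$ periods. The final state is free, and ties are broken arbitrarily. Under uncertainty, a plan is an optimal policy of the multistage problem.

**Definition 1 (Cumulative loss).** Consider $L=NH$ periods, with planning horizons cut at $L$, and let $Z_L^*=V_0^L(S^{\mathrm{init}})$. The cumulative loss $\Delta Z(T)$ is the supremum of $Z_L^*-\mathbb E\sum_{t\le L}r_t$ over all runs of the method.

**Definition 2 (Long-run loss).** For an infinite run, $\overline\lambda(T)$ and $\underline\lambda(T)$ are the upper and lower limits of $\big(Z_L^*-\mathbb E\sum_{t\le L}r_t\big)/L$ as $N\to\infty$.

**Definition 3 (Reset cost).** The reset cost at $t_k$ and the total reset cost are

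$$\kappa_k=Z_L^*-V_0^{t_k}(S^{\mathrm{init}})-\mathbb E\,V_{t_k}^L(0),\qquad \Gamma=\sum_{k=1}^{N-1}\kappa_k .$$

Thus $\kappa_k$ is what an optimal operator loses if it knows in advance that all energy in storage at $t_k$ will be discarded.

## 3. Characterization of long enough horizons

### 3.1 An upper bound on cumulative suboptimality

The positive results hold under either of the following conditions.

- **(A)** The data are deterministic, and the network is radial or a transport network.
- **(B)** There is one storage unit.

**Theorem 1.** *Under (A) or (B), for all data and all $T\ge H$,*

$$\sum_{m=1}^{\infty}\Delta Z(mH)\le\Gamma
\qquad\text{and}\qquad
\Delta Z(T)\le\frac{\Gamma}{\lfloor T/H\rfloor}. \tag{2}$$

*Moreover, $0\le\kappa_k\le K$ for every $k$.*

The second inequality says that looking only $T$ periods ahead costs no more than about one average reset every $T$ periods. The first says that all planning horizons share one budget. A fixed data set therefore cannot be close to the worst case for all of them.

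**Corollary 1.** *Under (A) or (B),*

$$\overline\lambda(T)\le \frac{K}{H\lfloor T/H\rfloor}.$$

*For fixed data and fixed $H$, we also have $T\,\underline\lambda(T)\to0$ as $T\to\infty$.*

The proofs are in Appendix A. The key property is that extending the planning horizon never lowers the marginal value of stored energy in any unit. No forecast horizon needs to exist.

The next result, proved in Appendix B, shows that the bounds are tight. It also shows that no other method with the same information achieves a better rate.

**Proposition 2.** *Let $T=mH$. The following hold for one unit at a single bus with deterministic data.*

1. *Neither right-hand side in (2) can be multiplied by a constant smaller than one.*
2. *Let $L$ be a multiple of $T+H$. Any method, possibly randomized, that decides at $t_k$ using only data up to $t_k+T$ has an expected loss per period of at least $K/(4(T+H))$ on some data.*

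### 3.2 Identification of forecast horizons for coupled units

The same property yields a test for coupled units, in the spirit of the one in [3]. Let $\overline V_a^b$ be the value of (1) with the added terminal reward $\overline C\sum_i\eta_i^{\mathrm D}s_{i,b}$, and define

$$g=\mathbb E\Big[\overline V_H^T(\overline S)-\overline V_H^T(0)-V_H^T(\overline S)+V_H^T(0)\Big].$$

With deterministic data, computing $g$ takes four optimization problems, whatever the number of units.

**Proposition 3.** *Follow an optimal $T$-period plan for $H$ periods, and operate optimally afterwards up to any time $L\ge T$. Whatever the data after $T$, the loss is at most $K$. Under (A) or (B), it is at most $g$. In that case, $g=0$ implies that $T$ is a forecast horizon.*

The proof is in Appendix C. Summing the first bound over the decision times gives $\overline\lambda(T)\le K/H$ for every system. This general bound does not improve with $T$.

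### 3.3 Systems for which no horizon is long enough

Outside (A) and (B), the general bound has the right order.

**Theorem 4.** *Consider either of the following settings:*

1. *deterministic data on any DC network that contains a cycle, with any reactances and line limits;*
2. *stochastic data on any network, including a single bus.*

*There are two storage units, a price cap and a constant $c_0>0$ with the following property. For every $H$, there are piecewise linear data on which every run satisfies*

$$\underline\lambda(T)\ge c_0/H\qquad\text{for all }T\ge 9H.$$

The proof is in Appendix D. Together with Corollary 1, it shows that, for deterministic fleets on a DC network, long horizons guarantee near-optimal operation if and only if the network is radial.

In both constructions, the end of the horizon creates a use for stored energy that disappears once more of the future is seen. The method repeatedly buys energy for this use and then sells it at a loss. On a meshed network, the use arises because one unit can export only with the help of a counterflow. Under uncertainty, it arises because a longer horizon makes the second unit hold a reserve, which makes the reserve of the first unnecessary.

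### 3.4 Effect of the terminal condition

A common precaution is to make each plan end at a fixed level, such as half of the capacity. This can destroy the guarantee, even in the price-taker model of [3].

**Proposition 5.** *For every round-trip efficiency $\eta<1$ and every $H$, there are a price-taking unit and prices in $(0,1]$ with the following property. If every plan must end at half capacity, then*

$$\underline\lambda(T)\ge\frac{\eta^{1/4}-\eta^{1/2}}{6H}\qquad\text{for all }T\ge\max\{H,3\}.$$

The proof is in Appendix E. On the same instance, a free final state gives a loss that tends to zero, by Corollary 1.

## 4. Practical use of the results

### 4.1 Scope of applicability

The model has no ramping or commitment constraints. It assumes that the data, or their distribution, are known within the planning horizon. It also excludes negative prices, under which forbidding simultaneous charge and discharge can make the problem nonconvex.

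Theorem 4 and Proposition 5 are worst-case statements, and their constructions use slowly drifting prices. They rule out a general guarantee, but do not say how often the failure occurs on market data.

### 4.2 Selection of the horizons

Under (A) or (B), the mean reset cost $\bar\kappa=\Gamma/N$ can be computed from historical data without simulating a rolling horizon. On those data, any multiple $T$ of $H$ with $T\ge\bar\kappa/\epsilon$ loses at most $\epsilon$ per period. Replacing $\bar\kappa$ by $K$ gives a more conservative choice that is valid for all data.

In the other cases, increasing $T$ alone gives no such guarantee. The bound $K/H$ shows that committing to each plan for longer does.

## 5. Conclusion

We have determined when a long planning horizon guarantees nearly optimal storage operation. For one unit, and for deterministic fleets on radial or transport networks, the loss per period is $O(1/T)$ and the losses are summable over the horizons. With two units, either a network cycle or uncertainty is enough to remove the guarantee.

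It remains open which assumptions on the data restore these bounds on meshed networks. Negative prices and erroneous point forecasts are two further directions.

## Appendix A. Proof of Theorem 1 and Corollary 1

Vector inequalities are componentwise. We write $\Phi(s)=\overline C\sum_i\eta_i^{\mathrm D}s_i$. The first lemma holds for every system.

**Lemma 1.** *If $s\le s'$, then $0\le V_a^b(s')-V_a^b(s)\le\Phi(s'-s)$.*

*Proof.* Take a schedule from $s$ and run it from $s'$, reducing charge only as needed to avoid exceeding the capacity. The new states are at least the old ones, and no $q_{n,t}$ decreases. This gives the lower bound.

Now take a schedule from $s'$ and run it from $s$. Reduce each discharge by the smallest amount $\epsilon_{i,t}$ that keeps the state nonnegative. The gap between the old and new states satisfies

$$d_{i,t}=\rho_i d_{i,t-1}-\epsilon_{i,t}/\eta_i^{\mathrm D}\ge0.$$

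Hence $\sum_t\epsilon_{i,t}\le\eta_i^{\mathrm D}(s_i'-s_i)$. Each unit of lost discharge costs at most $\overline C$, which gives the upper bound. Both modifications are nonanticipative. ∎

The next lemma exchanges the initial states of two schedules. We write $r(x)$ for the total reward of a schedule $x$.

**Lemma 2.** *Assume (A) or (B). Let $x,x'$ be schedules over $a+1,\dots,b$, with initial states $s\le s'$ and final states $s_b,s_b'$. There are a possibly random vector $d\ge0$, a schedule $\tilde x$ from $s'$ to $s_b+d$, and a schedule $\tilde x'$ from $s$ to $s_b'-d$, such that*

$$r(\tilde x)+r(\tilde x')\ge r(x)+r(x').$$

*Proof.* If $a=b$, take $d=s'-s$. Assume from now on that $a<b$.

*Under (A).* We may drop (1e) and the angles. Treat the initial states as variables and write (1b)–(1c) as $Mx=0$, each row being the right-hand side minus the left-hand side. Every column of $M$ has at most two nonzero entries, and two such entries have opposite signs. An initial state has a single entry, which is positive. A final state has a single entry, which is negative.

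Let $z=x'-x$. Say that variable $j$ *feeds* row $h$ if $M_{hj}z_j>0$, and *drains* it if $M_{hj}z_j<0$. Each variable drains at most one row. Initial states drain none, because $s\le s'$. Since $Mz=0$,

$$\mu_h:=\sum_{j\text{ feeds }h}M_{hj}z_j=-\sum_{j\text{ drains }h}M_{hj}z_j .$$

Given a number $\gamma_h\in[0,1]$ for each row, define

$$\alpha_j(\gamma)=\begin{cases}\gamma_h&\text{if } j\text{ drains }h,\\ 1&\text{if } j\text{ is an initial state},\\ 0&\text{otherwise.}\end{cases}$$

Consider the map whose component $h$ is

$$\frac1{\mu_h}\sum_{j\text{ feeds }h}M_{hj}z_j\,\alpha_j(\gamma),$$

or zero if $\mu_h=0$. It is continuous and sends the unit cube into itself, so it has a fixed point $\gamma$ by Brouwer's theorem. Put $\xi_j=\alpha_j(\gamma)z_j$. This is the part of $z$ that is traced back to the extra initial energy.

Row $h$ of $M\xi$ equals $\gamma_h\mu_h-\gamma_h\mu_h=0$. On the initial states, $\xi=s'-s$. A final state with $z_j<0$ drains no row, so it has $\xi_j=0$. The restriction $d$ of $\xi$ to the final states is therefore nonnegative.

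Set $\tilde x=x+\xi$ and $\tilde x'=x'-\xi$. Both satisfy the balance equations. In each coordinate, the two new values lie between the two old values and have the same sum. Thus (1d) holds, and concavity of each $u_{n,t}$ gives the inequality.

*Under (B).* Let $R_t(w)$ be the largest reward in period $t$ when $s_t-\rho s_{t-1}=w$. This function is concave on $[-\overline P^{\mathrm D}/\eta^{\mathrm D},\eta^{\mathrm C}\overline P^{\mathrm C}]$, because the constraints are linear.

Let $\tilde x$ and $\tilde x'$ follow the nonanticipative paths $\max\{s_t,s_t'\}$ and $\min\{s_t,s_t'\}$, attaining $R_t$ in each period. If the original paths keep their order from $t-1$ to $t$, the pair of values of $w$ is unchanged. If they cross, the new values are $s_t-\rho s_{t-1}'$ and $s_t'-\rho s_{t-1}$. These lie between the old values and have the same sum. Concavity gives the inequality in every scenario, with $d=(s_b'-s_b)^+$. ∎

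**Lemma 3.** *Assume (A) or (B), and let $a\le b\le c$. Then $V_a^c-V_a^b$ and $\overline V_a^b-V_a^c$ are nondecreasing functions of the state.*

*Proof.* Let $s\le s'$. Apply Lemma 2 to the first part $x$ of an optimal schedule for $V_a^c(s)$ and to an optimal schedule $x'$ for $V_a^b(s')$. By Lemma 1,

$$\begin{aligned}V_a^c(s')+V_a^b(s)&\ge\mathbb E_a\big[r(\tilde x)+V_b^c(s_b+d)+r(\tilde x')\big]\\&\ge\mathbb E_a\big[r(x)+V_b^c(s_b)+r(x')\big]=V_a^c(s)+V_a^b(s').\end{aligned}$$

For the second function, let $x$ be optimal for $\overline V_a^b(s)$, and let $x'$ be the first part of an optimal schedule for $V_a^c(s')$. Lemma 1 gives

$$\Phi(s_b+d)+V_b^c(s_b'-d)\ge\Phi(s_b)+V_b^c(s_b').$$

The same computation then yields $\overline V_a^b(s')+V_a^c(s)\ge\overline V_a^b(s)+V_a^c(s')$. ∎

**Proof of Theorem 1.** Define $W(0,b)=V_0^b(S^{\mathrm{init}})$, and $W(a,b)=\mathbb E\,V_a^b(0)$ for $a\ge1$. For $a<t$, let

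$$\delta(a,t)=W(a,t)-W(a,t-1).$$

*Step 1: $\delta(a,t)$ is nonincreasing in $a$.* Let $a'<a<t$. Follow an optimal schedule for $W(a',t-1)$ until time $a$, reaching a state $s_a$. Continuing optimally up to $t$ gives a feasible schedule for $W(a',t)$. By Lemma 3,

$$\delta(a',t)\ge\mathbb E\big[V_a^t(s_a)-V_a^{t-1}(s_a)\big]\ge\delta(a,t).$$

*Step 2: a lower bound that does not depend on the run.* Let $e_k=\min\{t_k+T,L\}$ and $e_{-1}=0$. Consider any run, with states $s_t$ and expected reward $Z$. By the principle of optimality, decision horizon $k$ earns

$$\mathbb E\big[V_{t_k}^{e_k}(s_{t_k})-V_{t_{k+1}}^{e_k}(s_{t_{k+1}})\big].$$

Summing over $k$, regrouping and applying Lemma 3 gives

$$\begin{aligned}Z&=W(0,e_0)+\sum_{k=1}^{N-1}\mathbb E\big[V_{t_k}^{e_k}(s_{t_k})-V_{t_k}^{e_{k-1}}(s_{t_k})\big]\\&\ge\sum_{k=0}^{N-1}\ \sum_{t=e_{k-1}+1}^{e_k}\delta(t_k,t).\end{aligned}$$

Each period $t$ appears once in this sum, paired with the first planning horizon $k$ that contains it. Let $m=\lfloor T/H\rfloor$. If $t_{j-1}<t\le t_j$, this index satisfies $k\le(j-m)^+$. Writing $W_{k,j}=W(t_k,t_j)$ and using Step 1, we obtain

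$$Z\ge B_m:=\sum_{j=1}^N\big(W_{(j-m)^+,\,j}-W_{(j-m)^+,\,j-1}\big).$$

Put $\varepsilon_m=Z_L^*-B_m$, so that $0\le\Delta Z(T)\le\varepsilon_m$. Step 1 shows that $\varepsilon_m$ is nonincreasing in $m$. Also, $\varepsilon_m=0$ for $m\ge N$.

*Step 3: summation over the horizons.* As $m$ runs from $1$ to $N$, the index $(j-m)^+$ takes each of the values $1,\dots,j-1$ once. It takes the value zero $N-j+1$ times. Telescoping in $j$ gives

$$\sum_{m=1}^N B_m=\sum_{k=1}^{N-1}W_{k,N}+\sum_{k=1}^{N}W_{0,k}.$$

Since $W_{0,N}=Z_L^*$, it follows that

$$\sum_{m\ge1}\varepsilon_m=\sum_{k=1}^{N-1}\big(Z_L^*-W_{0,k}-W_{k,N}\big)=\Gamma.$$

Monotonicity then gives $m\varepsilon_m\le\Gamma$. This proves (2).

*Step 4: bounds on $\kappa_k$.* Follow an optimal schedule for $W_{0,k}$ and then continue optimally. By Lemma 1, this earns at least $W_{0,k}+W_{k,N}$, so $\kappa_k\ge0$. An optimal schedule for $Z_L^*$ earns at most $W_{0,k}$ up to $t_k$ and at most $W_{k,N}+K$ afterwards, so $\kappa_k\le K$. ∎

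**Proof of Corollary 1.** Cutting the planning horizons at $L$ affects only the last $T$ periods of a run. The rewards of two schedules in one period differ by at most a constant, since $q$ and the slopes are bounded. The cut therefore does not affect the limits, and the first claim follows from $\Gamma\le NK$.

Let $\bar\varepsilon_m=\liminf_{N}\varepsilon_m/L$, so that $\underline\lambda(T)\le\bar\varepsilon_{\lfloor T/H\rfloor}$. This sequence is nonincreasing, and Fatou's lemma gives $\sum_m\bar\varepsilon_m\le K/H$. Hence $m\bar\varepsilon_m\to0$. ∎

## Appendix B. Proof of Proposition 2

Take an initially empty lossless unit with $\overline S=\overline P^{\mathrm C}=\overline P^{\mathrm D}=1$, so that $K=\overline C$. Divide time into $Q$ cycles of $T+H$ periods, with the following rewards:

- $cq$ in the first period, where $0<c<K$;
- $C'q$ in the last period, where $C'\in\{0,K\}$;
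- $K\min\{q,0\}$ in between.

The unit can reach any level in the first period. We may therefore count the energy carried into a cycle as sold at price $c$ by the preceding cycle, and the level $x$ after the first period as bought at price $c$. The problem then separates over the cycles. A cycle loses at least $(K-c)(1-x)$ if $C'=K$, and at least $cx$ if $C'=0$.

For point 1, take $C'=K$ in every cycle. A plan of length at most $T$ made at the start of a cycle sees no use for stored energy, so $x=0$. Hence $\Delta Z(jH)\ge(K-c)Q$ for $j\le m$. An optimal schedule is empty between cycles, so the reset costs vanish there and $\Gamma\le mQK$. Letting $c\to0$ proves the claim.

For point 2, take $c=K/2$ and draw each $C'$ by an independent fair coin. The method chooses $x$ before it sees $C'$. Its expected loss against the optimum for the realized data is therefore at least $K/4$ per cycle. Some realization gives at least this loss. ∎

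## Appendix C. Proof of Proposition 3

Let $s_H$ be the state reached by the plan, and $s_H^*$ the state reached by an optimal schedule up to $L$. Put $D=V_H^L-V_H^T$. The plan maximizes $\mathbb E\big[\sum_{t\le H}r_t+V_H^T(s_H)\big]$, so the loss is at most $\mathbb E[D(s_H^*)-D(s_H)]$. By Lemma 1,

$$D(s_H^*)-D(s_H)\le\Phi\big((s_H^*-s_H)^+\big)+\Phi\big((s_H-s_H^*)^+\big)\le K.$$

Under (A) or (B), Lemma 3 shows that both $D$ and $(\overline V_H^T-V_H^T)-D$ are nondecreasing. The loss is then at most $\mathbb E[D(\overline S)-D(0)]\le g$. ∎

## Appendix D. Proof of Theorem 4

From here on, all units have $\rho=\eta^{\mathrm D}=1$. We identify optimal plans through the usual price conditions. Let $y_{n,t}$ be the net line inflow at bus $n$.

**Lemma 4.** *Consider a feasible plan over $a+1,\dots,e$. Suppose that there are nonanticipative prices $\pi_{n,t}$ and storage values $v_{i,t}$, with $v_{i,e+1}=0$, satisfying the following conditions.*

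- **(C1)** *$\pi_{n,t}$ is a supergradient of $u_{n,t}$ at $q_{n,t}$.*
- **(C2)** *The flows maximize $\sum_n\pi_{n,t}y_{n,t}$ among feasible flows.*
- **(C3)** *A unit facing the price $\pi$ discharges at full rate if $v<\pi$, and not at all if $v>\pi$. It charges at full rate if $\eta^{\mathrm C}v>\pi$, and not at all if $\eta^{\mathrm C}v<\pi$.*
- **(C4)** *A unit is full after period $t$ if $\mathbb E_tv_{i,t+1}>v_{i,t}$, and empty if $\mathbb E_tv_{i,t+1}<v_{i,t}$.*

*Then the plan is optimal, and every optimal plan satisfies these conditions with the same $\pi$ and $v$. If the final state is fixed, (C4) is omitted at $t=e$.*

*Proof.* By (1b) and (1c), the objective of any feasible plan equals a constant plus the expected sum of the terms

$$u(q)-\pi q,\qquad \sum_n\pi_ny_n,\qquad(\pi-v)p^{\mathrm D}+(\eta^{\mathrm C}v-\pi)p^{\mathrm C},\qquad(\mathbb E_tv_{t+1}-v_t)s_t.$$

The four conditions say that each term attains its maximum. ∎

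Both constructions use a decreasing selling price and an increasing buying price,

$$C_t^{\mathrm S}=1+1/t\in(1,2],\qquad C_t^{\mathrm B}=4-1/t\in[3,4).$$

A plan that needs to trade therefore does so at the first opportunity. We write

$$\tau_t(q)=\min\{C_t^{\mathrm S}q,\,C_t^{\mathrm B}q\},\qquad \psi_d(q)=\overline C\min\{q-d,0\}$$

for the rewards of a *trading period* and of an inflexible demand $d$. A price strictly between the two slopes of either function forces $q$ to be at its kink.

### D.1 Networks with a cycle

*A congested operating point.* Among the lines that lie on cycles, choose one with the smallest value $\omega$ of $X_l\overline F_l$. Call its ends $n_1$ and $n_2$. Consider the component that contains this line once all bridges are removed. In this component, set $\phi_{n_1}=\omega/2$, $\phi_{n_2}=-\omega/2$, and all other angles to zero. Give each remaining bus the angle of the nearest bus of the component. The chosen line is then at its limit, and all other lines are strictly within their limits. From now on, $q$, $y$ and $\phi$ denote deviations from this operating point.

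Let $\Lambda$ be the Laplacian with weights $1/X_l$. Let $(\theta_n)$ equal $0$ at $n_1$, equal $1$ at $n_2$, and be harmonic elsewhere. By the maximum principle, $0\le\theta_n\le1$.

Take a third bus $n_3$ on a cycle through the chosen line, and put $\theta=\theta_{n_3}$. Then $0<\theta<1$. Otherwise, harmonicity would propagate the extreme value along the cycle to both $n_1$ and $n_2$.

Since $y=-\Lambda\phi$ and $\Lambda$ is symmetric, $\sum_n\theta_ny_n$ is a positive multiple of $\phi_{n_1}-\phi_{n_2}$. Every feasible deviation therefore satisfies

$$\sum_ny_n=0,\qquad\sum_n\theta_ny_n\le0, \tag{D.1}$$

and every sufficiently small solution of (D.1) is feasible.

Let $y^\circ$ have entries $-(1-\theta)$, $-\theta$ and $1$ at $n_1$, $n_2$ and $n_3$, and zero elsewhere. It satisfies (D.1) with equality. After rescaling the unit of energy, we may assume that it is feasible.

*The instance.* Place lossless units 1 and 2 at $n_1$ and $n_2$. Their capacities and power ratings are $1-\theta$ and $\theta$, respectively, and both start empty. Let $\overline C=7/\theta$ and

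$$u_{n_1,t}=\tau_t,\qquad u_{n_2,t}=\psi_{d_t},\qquad u_{n_3,t}(q)=\min\{5q,\overline Cq\}.$$

All other buses have reward $\psi_0$. Modulo $2H$, we take $d_t=-\theta$ if $t\equiv1$, $d_t=\theta$ if $t\equiv H+1$, and $d_t=0$ otherwise.

In the *reference schedule*, $y=0$, unit 1 is idle, and unit 2 stores each surplus to serve the next demand. Its reward is zero.

Consider a plan from $a=t_k$ to $e=a+T$, with $T\ge2H$ and unit 2 initially at its reference level. Call the horizon *open* if $e$ is congruent to one of $1,\dots,H$, and *closed* otherwise. We claim that every optimal plan follows the reference over the decision horizon, except for one local trade at $a+1$. This trade fills unit 1 if the horizon is open and empties it if the horizon is closed.

We use prices of the form

$$\pi_{n,t}=(1-\theta_n)\nu+\theta_n\beta_t,\qquad 0<\nu<\beta_t<\overline C,$$

with $v_{1,t}=\nu$ and $v_{2,t}=\beta_t$. Then (C3) imposes nothing, and (C2) is equivalent to equality in (D.1).

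*Closed horizon.* Take $\nu=C_{a+1}^{\mathrm S}$ and $\beta_t=6/\theta$. The price at $n_3$ exceeds 5. The plan that empties unit 1 at $a+1$ and otherwise follows the reference ends with both units empty, and it satisfies (C1)–(C4).

In any optimal plan, (C1) gives $y_n=0$ outside $n_1$ and $n_2$. Equality in (D.1) then gives $y=0$. By (C1) again, unit 2 follows the reference and unit 1 moves only at $a+1$. Unit 1 ends empty by (C4), which proves the claim.

*Open horizon.* Let $t^\circ$ be the last surplus period in the horizon, so that $t^\circ>a+H$. Take $\nu=C_{a+1}^{\mathrm B}$ and

$$\beta_t=6/\theta\quad(t<t^\circ),\qquad \beta_t=\nu+(5-\nu)/\theta\quad(t\ge t^\circ).$$

From $t^\circ$ on, the price at $n_3$ equals 5.

Consider the plan that fills unit 1 at $a+1$ and otherwise follows the reference before $t^\circ$. At $t^\circ$, it uses $y^\circ$ to send the content of unit 1 and the surplus at $n_2$ to $n_3$. It is idle afterwards. Unit 2 is empty when its value drops, and both units end empty, so (C1)–(C4) hold.

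In any optimal plan, the argument of the closed case applies before $t^\circ$. Let $Y$ be the sum of $y$ over $t^\circ,\dots,e$. By (C1) and (C4), we have $Y_{n_1}=-s_{1,a+1}$, $Y_{n_2}=-\theta$, and $Y_n=0$ outside $n_1,n_2,n_3$. Equality in (D.1) gives $Y_{n_3}=1$ and then $s_{1,a+1}=1-\theta$. This proves the claim.

*The loss.* Open and closed horizons alternate. Every $2H$ periods, the method buys $1-\theta$ at a price of at least 3 and sells it at a price of at most 2. Comparison with the reference gives $\underline\lambda(T)\ge(1-\theta)/(2H)$. ∎

### D.2 Stochastic data

*The instance.* Place two initially empty units at a single bus, with

$$(\overline S_1,\eta_1^{\mathrm C},\overline P_1^{\mathrm C},\overline P_1^{\mathrm D})=(2,\tfrac12,2,1),\qquad(\overline S_2,\eta_2^{\mathrm C},\overline P_2^{\mathrm C},\overline P_2^{\mathrm D})=(1,\tfrac1{100},100,1).$$

At full rate, each unit changes its level by one per period. Let $\overline C=21$ and $G=4H$. Time is divided into cycles of $2G$ periods, and an independent fair coin is revealed at position 3 of each cycle. Table 2 gives the data and a nonanticipative reference policy. Its last two columns are used below.

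**Table 2.** One cycle of the stochastic instance.

| Position | $u_t(q)$ | Reference change in $(s_1,s_2)$ | $\pi_t$ | $v_{2,t}$ |
|---|---|---|---|---|
| $1$ | $q/100$ | $(+1,+1)$ | $1/100$ | $1$ |
| $2$ | $9q$ | $(-1,0)$ | $9$ | $9$ |
| $3$, heads | $\min\{C_t^{\mathrm S}q,\overline Cq\}$ | $(0,0)$ | $\pi^\circ$ | $20$ |
| $3$, tails | $\min\{C_t^{\mathrm S}(q-1),\overline C(q-1)\}$ | $(0,-1)$ | $\pi^\circ$ | $\pi^\circ$ |
| $4,\dots,G+1$ | $\tau_t(q)$ | $(0,0)$ | $\pi^\circ$ | $20$ if heads, $\pi^\circ$ if tails |
| $G+2$, heads | $q/5$ | $(+1,0)$ | $1/5$ | $20$ |
| $G+3$, heads | $20q$ | $(-1,-1)$ | $20$ | $20$ |
| $G+2,G+3$, tails | $\psi_0(q)$ | $(0,0)$ | $\pi^\circ$ | $\pi^\circ$ |
| $G+4,\dots,2G$ | $\tau_t(q)$ | $(0,0)$ | $\pi^\circ$ | $\pi^\circ$ |

Any four consecutive periods contain a trading period.

Consider a plan from $a=t_k$ to $e=a+T$, with $T\ge9H$. Suppose that the units start at their reference levels, except that unit 1 holds an *extra* amount $x\in\{0,1\}$. Call the horizon *open* if $e$ is at one of the positions $3,\dots,G+2$, and *closed* otherwise.

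- If it is closed, let $t^*$ be the first period after $a$ that is a trading period or is at position 3. Set $\pi^\circ=\nu=C_{t^*}^{\mathrm S}$.
- If it is open, let $t^*$ be the first trading period after $a$. Set $\pi^\circ=C_{t^*}^{\mathrm B}$ and $\nu=2\pi^\circ$.

In both cases, $t^*\le a+4$ and $1<\pi^\circ\le\nu<8$. We claim that, up to time $\max\{t^*,a+H\}$, every optimal plan makes the reference moves and one trade at $t^*$. This trade sets the extra amount to 1 if the horizon is open, and to 0 if it is closed.

*An optimal plan.* Take this trade and the reference moves, with $v_{1,t}=\nu$ and with $\pi_t$ and $v_{2,t}$ from Table 2. Conditions (C1) and (C3) can be read from each row. The expected value of unit 2 rises only after positions 1 and 2, where the unit is full. It falls only after position $G+3$ with heads and after position $2G$, where the unit is empty. Thus (C4) holds before $e$.

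We adjust the last cycle according to the position of $e$.

- *Position at least $G+3$.* Both units end empty, and no change is needed.
- *Position 1.* Both units stay empty at $e$, and $v_{1,e}=v_{2,e}=1/100$.
- *Position 2.* Unit 2 also discharges at $e$, which (C3) allows. Both units end empty.
- *Positions $3,\dots,G+2$.* Unit 2 discharges at position 2. In the next period, $t^\circ$, unit 1 discharges its extra amount in both scenarios. Both units then stay empty.

In the last case, for $t\ge t^\circ$ we set

$$v_{1,t}=v_{2,t}=\pi_t=\begin{cases}2\nu-C_{t^\circ}^{\mathrm S}&\text{at }t^\circ\text{ with tails},\\ 1/5&\text{at position }G+2\text{ with heads},\\ C_{t^\circ}^{\mathrm S}&\text{otherwise.}\end{cases}$$

These prices satisfy (C1) and are nonincreasing in $t$. The expected value at $t^\circ$ is $\nu<9$. This agrees with unit 1 holding energy, and unit 2 being empty, after position 2.

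Lemma 4 therefore applies in every case. All adjustments occur at or after $e-G\ge a+5H$, which is later than both $t^*$ and $a+H$.

*Every optimal plan has the claimed form.* We first show that unit 2 follows the reference before the adjustments. By (C4), it is full after positions 1 and 2. With heads, (C3) keeps it full until position $G+3$, after which it is empty by (C4). It cannot charge at price $\pi^\circ$.

With tails, it is emptied at position 3, for the following reasons.

- If the horizon is open, (C1) requires $q=1$, and unit 1 cannot discharge because $\nu>\pi^\circ$.
- If the horizon is closed, then $q=0$ and neither unit can charge during the rest of the cycle. Unit 2 therefore cannot discharge later. Yet (C4) requires it to be empty when the cycle or the horizon ends.

The moves of unit 1 in periods with a linear reward are forced by (C3). In periods with price $\pi^\circ$ other than $t^*$, (C1) and (C3) force it to be idle. Its extra amount thus changes only at $t^*$.

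If the horizon is closed, (C4) at the end of the horizon forces this amount to be zero. If it is open, unit 2 is empty just before $t^\circ$ by (C4), while (C1) requires $q=1$ at $t^\circ$ with tails. The extra amount is then at least 1, and the capacity of unit 1 limits it to 1. This proves the claim.

*The loss.* Four open horizons alternate with four closed ones, and each group of four decision horizons contains a trading period. Every $8H$ periods, the method pays at least 6 to store one extra unit of energy and sells it for at most 2. Comparison with the reference policy gives $\underline\lambda(T)\ge1/(2H)$.

On a larger network, give all other buses the reward $\psi_0$ and use the same price at every bus. Then (C2) is automatic. All prices lie in $(0,\overline C)$, so (C1) forces zero exchange with the other buses, and the argument is unchanged. ∎

## Appendix E. Proof of Proposition 5

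Take $\eta^{\mathrm C}=\eta$, $\overline P^{\mathrm C}=1/\eta$, $\overline P^{\mathrm D}=1$, $\overline S=4$ and $S^{\mathrm{init}}=2$. Put $\zeta=\eta^{1/4}$. Choose a strictly decreasing sequence $\sigma_t\in(\zeta^3,\zeta^2]$ and a strictly increasing sequence $\beta_t\in[\zeta,1)$. The prices are

$$C_t=\begin{cases}\eta^2&\text{if }t\equiv1\pmod{6H},\\ 1&\text{if }t\equiv3H+1\pmod{6H},\\ \eta\beta_t&\text{if }t\equiv2\pmod3\quad\text{(buying periods)},\\ \sigma_t&\text{otherwise}\quad\text{(selling periods).}\end{cases}$$

The reference schedule raises the level by one at price $\eta^2$, lowers it by one at price 1, and is otherwise idle. Its level alternates between 3 and 2 every $3H$ periods.

Suppose that a plan starts $x\in\{0,1\}$ below the reference level and must end at level 2.

- If the reference ends at level 3, let $t^*$ be the first selling period and set $\nu=\sigma_{t^*}$.
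- If it ends at level 2, let $t^*$ be the first buying period and set $\nu=\beta_{t^*}$.

Such a period exists because any three consecutive periods contain both types.

Take $\pi_t=C_t$ and $v_t=\nu\in(\zeta^3,1)$. Since $\eta\beta_t<\nu<\sigma_t/\eta$ and the two sequences are strictly monotone, (C3) forces the reference move in every period other than $t^*$. At $t^*$, it allows the move required by the terminal constraint: lowering the level by $1-x$ in the first case, or raising it by $x$ in the second. The levels stay in $[1,3]$. By Lemma 4, this is the unique optimal plan.

The two cases alternate in groups of three decision horizons, and each group contains periods of both types. Every $6H$ periods, the method therefore sells one unit of stored energy for at most $\zeta^2$ and replaces it at a cost of at least $\zeta$. Comparison with the reference gives $\underline\lambda(T)\ge(\zeta-\zeta^2)/(6H)$. ∎
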